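\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\Hk}{\mathcal H_k}
\newcommand{\Z}{\mathcal Z}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}

\title{The Exact Parallel Speed-up of Holistic Batch Black-box Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the batch rule BKOP of Lyu, Yuan and Tsang gains from evaluating $L$ points at once. Consider noise-free optimization on $[0,1]^d$ with a Mat\'ern-type kernel of smoothness $\nu<d$, and let the number of rounds $N$ exceed a fixed power of $L$. We prove that the worst-case simple regret and average regret of BKOP both have order $N^{-\nu/d}L^{-\min\{\nu/d,\,1/2\}}$, with no logarithmic factor. Thus the rule has linear speed-up and is minimax optimal when $\nu\le d/2$. For smoother kernels, a batch is worth only $L^{d/(2\nu)}$ sequential evaluations. The upper bound rests on a decorrelation property of the rule that holds for every kernel. We also show that the simple regret bound is sharp for $\nu\ge d$ in the worst case over initial designs, and that some restriction on the batch size is necessary.
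\end{abstract}

\section{Introduction}

Batch Bayesian optimization (BO) spends $L$ evaluations per round in order to finish in fewer rounds. Ideally, $N$ rounds are as good as $T=NL$ sequential evaluations. This is called linear speed-up.

Many batch methods fill the batch one point at a time. \citet{lyu} instead maximize a single function of the whole batch. Their rule, BKOP, adds to the average posterior mean a bonus based on the trace of the batch covariance, and subtracts the standard deviation of the batch average. They argue that the last term should keep the points weakly correlated. However, their regret bound contains the spectral norm of the batch covariance, for which they have only the trivial estimate $L$. Their proof compares the chosen batch with $L$ copies of the maximizer, and so it also applies to a rule that repeats the upper-confidence-bound point $L$ times. We ask the question that this leaves untouched: \emph{how many sequential evaluations is one BKOP batch worth?}

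For a kernel of smoothness $\nu<d$ in dimension $d$, and over long horizons, the answer is of order
\begin{equation}\label{eq:S}
S_L=L^{\min\{1,\;d/(2\nu)\}} .
\end{equation}
The penalty term works as intended. The threshold at $\nu=d/2$ comes from the trace term. A few very uncertain points in a poor region can supply most of the trace, and the other points in the batch then have little incentive to explore. For smooth kernels, poor regions contain enough such points to determine the rate.

The paper makes four contributions.
\begin{itemize}
\item For every kernel, the off-diagonal entries of the batch covariance sum to at most its trace, except in $O(L^3)$ rounds at each scale of uncertainty (Theorem~\ref{thm:decor}).
\item For Mat\'ern-type kernels, we prove deterministic regret bounds with effective sample size $NS_L$ (Theorem~\ref{thm:upper}). They are minimax optimal for $\nu\le d/2$.
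\item We prove matching lower bounds for $\nu<d$, for every such kernel and every way of breaking ties (Theorem~\ref{thm:lower}).
\item With larger initial designs, we extend the lower bound to all $\nu>d/2$. We also give an example in which $N$ rounds are worth only $O(N^3)$ evaluations, however large the batch (Theorem~\ref{thm:warm}).
\end{itemize}

\section{Related Work}

In the noise-free Mat\'ern setting, \citet{bull} shows that the minimax simple regret has order $T^{-\nu/d}$. A space-filling design followed by one adaptive query attains this rate, and such a design can be evaluated in parallel. \citet{iwazaki} shows that sequential GP-UCB, which is BKOP with $L=1$, is optimal up to logarithmic factors in both simple and cumulative regret. \citet{liu} proves bounded cumulative regret at $\nu=d$, and explains how estimates of Vazquez and Petit remove the logarithms for $\nu\ne d$. The case $L=1$ of our upper bounds is therefore known.

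For batches, \citet{desautels} and \citet{contal} analyze greedy confidence-bound rules through the information gain. The closest result to ours is that of \citet{takeno}. For noise-free batched Thompson sampling with $\nu<d$, they obtain expected cumulative regret $\widetilde O(L+L^{\nu/d}T^{1-\nu/d})$, which improves on the bound of \citet{lyu}. They note that phased elimination is nearly optimal in the parallel setting, but often performs poorly in practice.

\textbf{Limitations of the existing batch bounds:}
Per evaluation, the bound of \citet{takeno} is $\widetilde O(N^{-\nu/d})$, the rate of a single worker. They ask whether simple regret bounds for parallel methods can be tightened beyond this rate. For BKOP over long horizons, we improve it by the factor $L^{\min\{\nu/d,1/2\}}$ and show that this factor is exact. The rule needs no elimination step or exploration phase for this. We know of no earlier speed-up guarantee for BKOP, and of no lower bound specific to it.

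\textbf{Relationship to earlier techniques:}
Lemma~\ref{lem:basic}(a) is from \citet{lyu}. \citet{liu} compares an earlier query with a later one inside a time block where the interpolant barely changes, and the proof of Theorem~\ref{thm:decor} uses the same device. Lemma~\ref{lem:hit} is a local form of the determinant argument for greedy approximation \citep{devore,wenzel}. Lemma~\ref{lem:rough} follows the approach of \citet{yomdin}, which replaces a smooth function by local polynomials. Our lower bounds end by hiding a bump in an unsampled cube, as in \citet{bull}. The work lies in showing that such a cube exists even though the budget suffices to sample every cube.

\section{Notations and Symbols}

The kernel $k$ is continuous on a compact set $\X$, and $k(x,x)\le1$. Its reproducing kernel Hilbert space is $\Hk$, with norm $\|\cdot\|$. Distances $|x-y|$ and balls in $\mathbb R^d$ refer to the maximum norm. Sums over a batch count multiplicities. The positive constants $c,C$ may change from line to line. They depend only on $k,\nu,d$, and never on $f,B,L,N$ or the initial design. We write $A\asymp A'$ if $cA'\le A\le CA'$.

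\section{Background and Problem Setup}

The objective satisfies $\|f\|\le B$ and is observed exactly. Let $x^*$ be a maximizer and put $\Delta(x)=f(x^*)-f(x)$. A finite, possibly empty, initial design $D_1$ is fixed in advance. Round $n$ queries a batch $X_n\in\X^L$, and $D_{n+1}=D_n\cup X_n$. With $T=NL$, the cumulative and simple regrets are
\[
R_T=\sum_{n=1}^N\sum_{x\in X_n}\Delta(x),\qquad r_T=\min_{x\in D_{N+1}}\Delta(x)\le R_T/T .
\]

Let $P_n$ be the orthogonal projection onto $\Z_n=\{u\in\Hk:u|_{D_n}=0\}$, and let $\phi_n(x)=P_nk(x,\cdot)$. The posterior mean, covariance and deviation before round $n$ are
\[
m_n=f-P_nf,\qquad \cov_n(x,y)=\langle\phi_n(x),\phi_n(y)\rangle,\qquad\sigma_n(x)=\|\phi_n(x)\| .
\]
Every $u\in\Z_n$ satisfies $u(x)=\langle u,\phi_n(x)\rangle$. In particular, $|f-m_n|\le B\sigma_n$. BKOP \citep[Algorithm~2]{lyu} takes $X_n$ to be a maximizer of
\begin{equation}\label{eq:acq}
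\alpha_n(X)=\frac1L\sum_{x\in X}m_n(x)+B\left(2\sqrt{\frac{\tr\cov_n(X,X)}{L}}-\sqrt{\frac{\one^\top\cov_n(X,X)\one}{L^2}}\right).
\end{equation}
Ties are broken by an arbitrary function of the observed data. The original rule has $B=\|f\|$. Our upper bounds allow any $B\ge\|f\|$, and our lower bounds hold with equality. We write
\[
\tau_n^2=\frac1L\sum_{x\in X_n}\sigma_n^2(x),\qquad V_n=\sum_{x\in X_n}\phi_n(x).
\]
The covariance matrix of the chosen batch has trace $L\tau_n^2$, and its entries sum to $\|V_n\|^2$.

\medskip\noindent\textbf{Sobolev Setting:}
Here $\X=[0,1]^d$, and $\Hk$ is norm-equivalent to the Sobolev space $H^s(\X)$, where $s=\nu+d/2$ and $\nu>0$. This covers the Mat\'ern kernels of smoothness $\nu$ with fixed, possibly anisotropic, length scales. We use $S_L$ from \eqref{eq:S}, together with
\[
a=\frac\nu d,\qquad q=3+\frac1{2\nu},\qquad\mu=\frac1{2s+2},\qquad
\kappa=\begin{cases}(q+2)/(\mu(1-a))&\text{if }a<1,\\ (q+2)/\mu&\text{if }a\ge1.\end{cases}
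\]
Note that $(NS_L)^{-a}=N^{-a}L^{-\min\{a,1/2\}}$.

\section{Speed-up in the Noise-Free Setting}

We first study the correlation inside a batch, and then give upper and lower regret bounds. The proofs are in the appendices.

\subsection{Correlation within a Batch}

Call round $n$ \emph{crowded} if $\|V_n\|^2>2L\tau_n^2$. For comparison, uncorrelated points give $\|V_n\|^2=L\tau_n^2$, and $L$ copies of one point give $L^2\tau_n^2$.

\begin{theorem}\label{thm:decor}
Let $k$ be any kernel as above, and let $L\ge9$. For every $\epsilon>0$, at most $CL^3$ rounds of BKOP are crowded and satisfy $\epsilon<\tau_n\le2\epsilon$. The constant $C$ is absolute.
\end{theorem}

\noindent\textbf{Remark:}
This alone gives no speed-up, because $V_n$ can be small through cancellation. Take the linear kernel on $\{0\}\cup\{\pm e_i/i:i\ge1\}\subset\ell^2$, an even $L$, and no initial design. If all observations are zero, round $n$ queries $L/2$ copies of each of $\pm e_n/n$. No round is crowded, yet each round learns only one coordinate.

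\subsection{Upper Bounds}

In a Sobolev space, nonnegative bump functions prevent such cancellation in most rounds.

\begin{theorem}\label{thm:upper}
In the Sobolev setting, let $L\ge1$, $0<\epsilon\le1$ and $M=\epsilon^{-1/a}$. For every initial design,
\begin{equation}\label{eq:count}
\#\{n\ge1:\tau_n>\epsilon\}\le C\min\left\{M,\ \frac M{S_L}+L^qM^{1-\mu}\right\}.
\end{equation}
If $N\ge L^\kappa$, then $r_T\le CB(NS_L)^{-\nu/d}$. If also $\nu<d$, then $R_T\le CBT(NS_L)^{-\nu/d}$.
\end{theorem}

\noindent\textbf{Remark:}
(1) For $\nu\le d/2$, the bounds are $r_T\le CBT^{-\nu/d}$ and $R_T\le CBT^{1-\nu/d}$. These are the minimax rates even for fully sequential algorithms.
(2) Global maximization over $\X^L$ is not needed. Theorems~\ref{thm:decor}--\ref{thm:lower} use only that $X_n$ is at least as good as every constant batch, and that it cannot be improved by replacing one point.

\subsection{Lower Bounds}

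\begin{theorem}\label{thm:lower}
In the Sobolev setting, let $\nu<d$ and $N\ge L^\kappa$. For every initial design with at most $N$ points, there is an $f$ with $\|f\|=B$ on which BKOP has
\[
R_T/T\ \ge\ r_T\ \ge\ cB(NS_L)^{-\nu/d}.
\]
Hence the worst-case values of $r_T$ and $R_T/T$ both have order $BN^{-\nu/d}L^{-\min\{\nu/d,1/2\}}$.
\end{theorem}

\noindent\textbf{Remark:}
For $d/2<\nu<d$, BKOP misses the minimax rate by the factor $L^{\nu/d-1/2}$. With the Mat\'ern $5/2$ kernel, the speed-up is $L$ for $d\ge5$, $L^{4/5}$ for $d=4$, and $L^{3/5}$ for $d=3$. The synthetic experiments of \citet{lyu} use this kernel with $d=6$, on the linear side of the threshold.

\section{Effect of the Initialization}

Theorem~\ref{thm:upper} is uniform over initial designs. In that form its simple regret bound is sharp for every $\nu$, and it cannot hold for all batch sizes.

\begin{theorem}\label{thm:warm}
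\textup{(i)} In the Sobolev setting, let $\nu>d/2$ and $L\le N^{2\nu/d}$. There are an initial design with at most $CNS_L$ points and an $f$ with $\|f\|=B$ such that BKOP has $r_T\ge cBN^{-\nu/d}L^{-1/2}$.

\textup{(ii)} Let $k(x,y)=e^{-|x-y|}$ on $[0,1]$. For every $N$, there is an initial design with at most $CN^3$ points such that, for every $L$, BKOP has $r_T\ge cBN^{-3/2}$ on some $f$ with $\|f\|=B$.
\end{theorem}

\noindent\textbf{Remark:}
In part (ii) we have $\nu/d=1/2$, so linear speed-up would give $r_T\le CB(NL)^{-1/2}$. This fails once $L$ is much larger than $N^2$.

\section{Conclusion}

For $\nu<d$ and long horizons, a BKOP batch is worth $L^{\min\{1,d/(2\nu)\}}$ sequential evaluations, up to constants. The correlation penalty diversifies the batch, while the trace bonus limits the worst-case gain in accuracy to a factor $\sqrt L$. Two questions remain open. Our exponent $\kappa$ is large and has not been optimized, so the exact range of batch sizes in which the law holds is unknown. For $\nu\ge d$, our lower bound uses a specially chosen initial design, and we do not know whether it holds without one.

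\appendix

\section{Proof of Theorem~\ref{thm:decor}}

In all proofs we divide $f$ by $B$, so that $B=1$. If the trace of the chosen batch changes by $\zeta$, then the trace term of $L\alpha_n$ changes by
\[
\psi_n(\zeta)=2\sqrt{L^2\tau_n^2+L\zeta}-2L\tau_n=\frac{2\zeta}{\tau_n+\sqrt{\tau_n^2+\zeta/L}} .
\]
This function is increasing, and $\psi_n(\zeta)\ge2\zeta/\tau_n$ for $\zeta<0$. Replacing $x\in X_n$ by $y\in\X$ cannot increase $\alpha_n$. With $\zeta=\sigma_n^2(y)-\sigma_n^2(x)$, this gives the exchange inequality
\begin{equation}\label{eq:ex}
m_n(y)-m_n(x)+\psi_n(\zeta)\le\|V_n-\phi_n(x)+\phi_n(y)\|-\|V_n\| .
\end{equation}
The triangle inequality and $|f-m_n|\le\sigma_n$ turn it into
\begin{equation}\label{eq:crude}
f(y)-f(x)+\psi_n(\zeta)\le2\sigma_n(x)+2\sigma_n(y).
\end{equation}
If $V_n\neq0$, put $U=V_n-\phi_n(x)$. Since $t'-t\le(t'^2-t^2)/(2t)$ for $t>0$, we also have
\begin{equation}\label{eq:fine}
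m_n(y)-m_n(x)+\psi_n(\zeta)\le\frac{U(y)-U(x)+\zeta/2}{\|V_n\|}
=\frac{V_n(y)-V_n(x)+\frac12\|\phi_n(y)-\phi_n(x)\|^2}{\|V_n\|}.
\end{equation}

\begin{lemma}\label{lem:basic}
Part \textup{(a)} holds for all $L$. The other parts hold for $L\ge9$, $x\in X_n$ and $y\in\X$.
\begin{enumerate}
\item[(a)] $\sum_{x\in X_n}\Delta(x)\le2L\tau_n$.
\item[(b)] If $g\ge\max\{0,f(x)-f(y)\}$, then $\sigma_n(y)\le\max\{2\sigma_n(x),\ 12\tau_n+2\sqrt{g\tau_n}+2g/\sqrt L\}$.
\item[(c)] $\sigma_n(y)\le12\tau_n+2\sqrt{\Delta(y)\tau_n}+2\Delta(y)/\sqrt L$.
\item[(d)] $\tau_n\Delta(x)\le25(\sigma_n^2(x)+\tau_n^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The constant batch at $x^*$ has value $m_n(x^*)+\sigma_n(x^*)\ge f(x^*)$. Also, $\sum_{X_n}(m_n-f)=-\langle f,V_n\rangle\le\|V_n\|$. Hence $Lf(x^*)\le L\alpha_n(X_n)\le\sum_{X_n}f+2L\tau_n$.

(b) Suppose that $b=\sigma_n(y)>2\sigma_n(x)$. Then $3b^2/4\le\zeta\le b^2$, and \eqref{eq:crude} gives
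\[
\tfrac32b^2\le(g+3b)(2\tau_n+b/\sqrt L).
\]
As $L\ge9$, it follows that $b^2\le4g\tau_n+b(12\tau_n+2g/\sqrt L)$, which implies the claim.

(c) Apply (b) with $g=\Delta(y)$ and a batch point $x$ such that $\sigma_n(x)\le\tau_n$.

(d) We may assume $\tau_n>0$. By (c), $\sigma_n(x^*)\le12\tau_n$. Taking $y=x^*$ in \eqref{eq:crude} gives $\Delta(x)\le2\sigma_n^2(x)/\tau_n+2\sigma_n(x)+24\tau_n$. Now use $2\sigma_n(x)\tau_n\le\sigma_n^2(x)+\tau_n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decor}]
We pick a strongly correlated point in each crowded round, group the rounds whose points are nearly interchangeable, and bound the size of each group.

\emph{Choice of a point.} Consider a crowded round with $\epsilon<\tau_n\le2\epsilon$. We have
\[
\sum_{x\in X_n}\langle V_n-\phi_n(x),\phi_n(x)\rangle\ge\tfrac12\|V_n\|^2,\qquad\sum_{x\in X_n}(\sigma_n^2(x)+\tau_n^2)=2L\tau_n^2 .
\]
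So there is $z_n\in X_n$ for which $u_n=(V_n-\phi_n(z_n))/\|V_n\|$ satisfies
\[
u_n(z_n)\ge\|V_n\|\,\frac{\sigma_n^2(z_n)+\tau_n^2}{4L\tau_n^2}.
\]
Let $A$ be the power of two with $A\epsilon^2<\sigma_n^2(z_n)+\tau_n^2\le2A\epsilon^2$. Then $1\le A\le8L$ and
\[
u_n(z_n)\ge\delta:=\frac{A\epsilon}{6\sqrt L}.
\]
Since $u_n(z_n)\ge0$, expanding $\|V_n\|^2$ shows that $\|u_n\|\le1$. Moreover $u_n\in\Z_n\cap\Z_{n+1}^\perp$, so the functions $u_n$ are mutually orthogonal.

\emph{Grouping.} The sequence $\|P_nf\|^2$ is nonincreasing in $[0,1]$. Split $[0,1]$ into $O(L)$ intervals of length at most $\eta^2$, where $\eta=1/(3000\sqrt L)$. Discard the $O(L)$ rounds for which $\|P_nf\|^2$ and $\|P_{n+1}f\|^2$ lie in different intervals. Group the other rounds according to:
\begin{itemize}
\item the value of $A$, and the interval that contains $\|P_nf\|^2$;
\item the value of $\Delta(z_n)\in[0,50A\epsilon]$, in intervals of length $\delta/8$;
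\item the value of $\sigma_n^2(z_n)\in[0,2A\epsilon^2]$, in intervals of length $\epsilon\delta/16$.
\end{itemize}
The range of $\Delta(z_n)$ comes from Lemma~\ref{lem:basic}(d). For each $A$ there are $O(L^2)$ groups.

\emph{Size of a group.} Let $j\le n$ belong to one group. Lemma~\ref{lem:basic}(b), with $x=z_j$ and $g=\delta/8$, gives
\begin{equation}\label{eq:twin}
\sigma_j(z_n)\le\max\{2\sigma_j(z_j),\,12\tau_j+\sqrt A\epsilon/4+\epsilon/3\}\le\min\{25\sqrt A\,\epsilon,\ 5\sqrt L\,\tau_j\}.
\end{equation}
The function $P_jf-P_{n+1}f$ lies in $\Z_j$, has norm at most $\eta$, and equals $f-m_j$ at $z_n$. Thus $|f-m_j|(z_n)\le25\eta\sqrt A\epsilon\le\delta/16$. The case $n=j$ gives the same bound at $z_j$. Hence $m_j(z_n)-m_j(z_j)\ge-\delta/4$.

Apply \eqref{eq:fine} in round $j$ with $x=z_j$ and $y=z_n$:
\[
u_j(z_n)\ge u_j(z_j)-\frac\delta4+\psi_j(\zeta)-\frac{\zeta}{2\|V_j\|}.
\]
If $\zeta\ge0$, then \eqref{eq:twin} gives $\psi_j(\zeta)\ge2\zeta/(7\tau_j)\ge\zeta/(2\|V_j\|)$. If $\zeta<0$, then $\sigma_j\ge\sigma_n$ gives $\zeta\ge-\epsilon\delta/16$, so $\psi_j(\zeta)\ge-\delta/8$. In both cases $u_j(z_n)\ge\delta/2$.

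Let $i$ and $n$ be the first and last rounds of the group. Bessel's inequality and \eqref{eq:twin} give
\[
\sum_ju_j(z_n)^2=\sum_j\langle u_j,\phi_i(z_n)\rangle^2\le625A\epsilon^2,
\]
where $j$ runs over the group. So the group has $O(L/A)$ members. Summing over the groups and over the powers of two $A$ gives $O(L^3)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

We use three standard facts.

\medskip\noindent\textbf{Local polynomials.}
For a cube $W\subset\X$ of side $r$, let $[u]_W$ be the order-$s$ Sobolev seminorm on $W$, in Slobodeckij form when $s$ is fractional. Let $\Pi_W$ be the $L^2(W)$ projection onto polynomials of degree less than $s$. The Bramble--Hilbert lemma \citep{dupont}, Sobolev embedding and scaling give
\begin{equation}\label{eq:poly}
\sup_W|u-\Pi_Wu|\le Cr^\nu[u]_W,\qquad\sum_W[u]_W^2\le C\|u\|^2,
\end{equation}
where the sum is over any cubes with disjoint interiors. Define $\Phi(x)\in\Hk$ by $\langle\Phi(x),u\rangle=(\Pi_WP_nu)(x)$. This is an $\Hk$-valued polynomial of degree less than $s$, and
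\begin{equation}\label{eq:vec}
\sup_{x\in W}\|\phi_n(x)-\Phi(x)\|\le Cr^\nu .
\end{equation}
The same construction applies to $k(x,\cdot)$ in place of $\phi_n(x)$. Markov's inequality for $\Phi$ now yields
\begin{equation}\label{eq:mod}
|\sigma_n(x)-\sigma_n(y)|\le C\Big(r^\nu+\frac{|x-y|}r\sup_W\sigma_n\Big),\qquad x,y\in W .
\end{equation}

\noindent\textbf{Bumps.}
Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that is supported in $\{|x|<1\}$ and equals $1$ on $\{|x|\le1/2\}$. If the balls with centres $z_i$ and radii $\rho_i\le1$ have overlap at most $K$, then
\begin{equation}\label{eq:bump}
\Big\|\sum_ib_i\,\chi\big((\cdot-z_i)/\rho_i\big)\Big\|^2\le CK\sum_ib_i^2\rho_i^{-2\nu}.
\end{equation}
This follows from scaling and Cauchy--Schwarz, because at most $2K$ terms are nonzero in each integrand defining the $H^s(\mathbb R^d)$ norm. In particular, $\sigma_n(x)\ge cr^\nu$ if the open ball of radius $r\le1$ about $x$ misses $D_n$.

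\medskip\noindent\textbf{Tubes.}
Let $p\ne0$ be a polynomial of bounded degree on $\mathbb R^d$. Inside a ball of radius $r'$, the points within distance $r\le r'$ of $\{p=0\}$ have volume at most $Cr(r')^{d-1}$ \citep{wongkew}.

\begin{lemma}\label{lem:hit}
Let $E$ be covered by $J\ge1$ cubes in $\X$ of side $h\le1$. At most $CJ\log(2+h^{-d}/J)$ rounds contain a point $x\in E$ with $\sigma_n(x)\ge h^\nu/2$.
\end{lemma}

\begin{proof}
Pick one such point from each of $K$ rounds. Let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of their kernel matrix. Gram--Schmidt in time order gives $\prod_i\lambda_i\ge(h^\nu/2)^{2K}$.

If the $K$ kernel sections lie within $\eta$ of a subspace of dimension at most $i/2$, then $\sum_{j>i/2}\lambda_j\le K\eta^2$, and so $\lambda_i\le2K\eta^2/i$. Subdividing $\X$ and applying \eqref{eq:vec} allows $\eta=Ci^{-a}$ for every $i$. Subdividing the $J$ cubes instead allows $\eta=Ch^\nu(J/i)^a$ for $i\ge C_0J$, where $C_0$ is a constant. Put $\Gamma=\max\{1,h^{-d}/J\}$, so that $i^{-a}\le h^\nu(J/i)^a\Gamma^a$. Multiplying the eigenvalue bounds and using $K!\ge(K/e)^K$, we obtain
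\[
1\le(C_1J/K)^{2aK}\,\Gamma^{2aC_0J}
\]
for a constant $C_1$. Hence $K\le eC_1J$ or $K\le C_0J\log\Gamma$.
\end{proof}

A round with $\tau_n>0$ has a unique \emph{level} $\epsilon\in\{1/2,1/4,\dots\}$ such that $\epsilon<\tau_n\le2\epsilon$. For a fixed level, put
\[
h=\epsilon^{1/\nu},\qquad M=h^{-d},\qquad r_0=(\sqrt L\,\epsilon)^{1/\nu}.
\]
A point $x$ is \emph{flat} if $|f(y)-f(x)|\le\epsilon/2$ for all $y\in\X$ with $|y-x|\le r_0$. A batch point is \emph{active} if $\sigma_n(x)\ge\epsilon/2$. A round is \emph{rough} if it has an active point that is not flat.

\begin{lemma}\label{lem:rough}
At most $CL^qM^{1-\mu}$ rounds of level $\epsilon$ are rough.
\end{lemma}

\begin{proof}
Let $E$ be the set of non-flat points with $\Delta\le4L\epsilon$. By Lemma~\ref{lem:basic}(a), every rough round has an active point in $E$. By Lemma~\ref{lem:hit}, and since $\mu<1/(2s+1)$, it suffices to cover $E$ by
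\begin{equation}\label{eq:cover}
CL^{1+1/(2\nu)}M^{1-1/(2s+1)}
\end{equation}
cubes of side $h$. Partition $\X$ into cubes $W$ of side $r_1\asymp hM^{1/(2s+1)}\le1$. If $r_0>r_1$, then \eqref{eq:cover} cubes suffice to cover all of $\X$. Assume $r_0\le r_1$. We bound the volume of the $r_0$-neighbourhood of $E$ by splitting $E$ into three parts.

The points within $r_0$ of a face of some $W$ contribute at most $Cr_0/r_1$.

By \eqref{eq:poly}, at most $Cr_1^{2\nu}/\epsilon^2$ cubes have $\sup_W|f-\Pi_Wf|>\epsilon/8$. They contribute at most $Cr_1^{2s}/\epsilon^2$.

For any other $x\in E$, let $W$ be its cube and $p=\Pi_Wf$. There is $y\in W$ with $|y-x|\le r_0$ and $|p(y)-p(x)|>\epsilon/4$. So $p$ is nonconstant, and on the segment $[x,y]$ it takes a value in $(\epsilon/4)\mathbb Z$ within $\epsilon/4$ of $p(x)$. Since $0\le\Delta(x)\le4L\epsilon$, only $O(L)$ such values occur. By the tube bound, these points contribute at most $CLr_0/r_1$ in total.

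The volume is therefore at most $C(r_1^{2s}/\epsilon^2+Lr_0/r_1)\le CL^{1+1/(2\nu)}M^{-1/(2s+1)}$. As $h\le r_0$, this gives \eqref{eq:cover}.
\end{proof}

\begin{lemma}\label{lem:regular}
Let $L\ge9$. Every round of level $\epsilon$ that is not rough satisfies $\|V_n\|\ge c\sqrt L\,\tau_n$. At most $CM/S_L$ rounds of level $\epsilon$ are neither rough nor crowded.
\end{lemma}

\begin{proof}
Put $\omega(x)=\sqrt{\epsilon(\epsilon+\Delta(x))}\le\sqrt3$. In a round of level $\epsilon$, Lemma~\ref{lem:basic}(c) gives $\sigma_n(y)\le C\omega(y)$ whenever $\Delta(y)\le5L\epsilon$. Together with parts (a) and (d), this shows that every active point satisfies
\begin{equation}\label{eq:omega}
\sigma_n(x)\asymp\omega(x),\qquad\epsilon\le\omega(x)\le\sqrt{5L}\,\epsilon .
\end{equation}

\emph{Active flat points are far from the data.} Let $x$ be active and flat. Within distance $r_0$ of $x$ we have $\Delta\le5L\epsilon$ and $\omega\asymp\omega(x)$, and hence $\sigma_n\le C\omega(x)$. Let $\eta$ be a small constant and $r=\eta\,\omega(x)^{1/\nu}$, so that $r\le\min\{1,r_0/2\}$. If some $y\in D_n$ had $|x-y|\le\eta r$, then \eqref{eq:mod}, on a cube of side $r$ containing $x$ and $y$, would give $\sigma_n(x)\le C(\eta^\nu+\eta)\omega(x)$. We fix $\eta$ so small that this contradicts \eqref{eq:omega}. Thus
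\begin{equation}\label{eq:far}
\operatorname{dist}(x,D_n)>\rho(x):=\eta^2\omega(x)^{1/\nu}.
\end{equation}

\emph{Centres.} In each non-rough round of level $\epsilon$, choose a maximal set $Y_n$ of active points such that distinct $z,z'\in Y_n$ satisfy $|z-z'|>\frac12\min\{\rho(z),\rho(z')\}$. By \eqref{eq:far}, this separation also holds between centres from different rounds. All radii are at most $r_0/2$, and two centres within distance $r_0$ have comparable radii. Hence the balls of radius $c\rho(z)$ about all these centres are disjoint, and those of radius $\rho(z)$ have bounded overlap. Comparing volumes gives
\begin{equation}\label{eq:vol}
\sum_n\sum_{z\in Y_n}\omega(z)^{1/a}\le C .
\end{equation}

\emph{No cancellation.} Fix a non-rough round. By maximality, we can assign each active point $x$ to some $z\in Y_n$ with $|x-z|\le\rho(z)/2$. Let $n_z$ be the number of points assigned to $z$, and put
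\[
u=\sum_{z\in Y_n}n_z\,\omega(z)^2\chi\big((\cdot-z)/\rho(z)\big),\qquad\Sigma=\sum_{z\in Y_n}n_z^2\,\omega(z)^2 .
\]
Then $u\in\Z_n$ by \eqref{eq:far}, and $\|u\|^2\le C\Sigma$ by \eqref{eq:bump}. Since $u\ge0$, we have $\langle u,V_n\rangle=\sum_{x\in X_n}u(x)\ge\Sigma$. Therefore $\Sigma\le C\|V_n\|^2$. The inactive points contribute at most $L\epsilon^2/4$ to the trace, so \eqref{eq:omega} gives
\[
cL\epsilon^2\le\sum_{z\in Y_n}n_z\,\omega(z)^2\le\Sigma\le C\|V_n\|^2 .
\]
This proves the first claim.

\emph{Counting.} If the round is also not crowded, then $\Sigma\le CL\epsilon^2$. Cauchy--Schwarz gives
\[
\sum_{z\in Y_n}\omega(z)^2\ge\frac{(cL\epsilon^2)^2}{\Sigma}\ge cL\epsilon^2 .
\]
On the other hand, \eqref{eq:omega} and \eqref{eq:vol} give
\[
\sum_n\sum_{z\in Y_n}\omega(z)^2\le C\max_{\epsilon\le\omega\le\sqrt{5L}\epsilon}\omega^{2-1/a}\le CL\epsilon^2\,\frac M{S_L}.
\]
The second claim follows by comparing the last two displays.
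\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A round with $\tau_n>\epsilon$ contains a point with $\sigma_n>\epsilon$. So Lemma~\ref{lem:hit} with $E=\X$ gives the bound $CM$, which also settles \eqref{eq:count} for $L<9$. For $L\ge9$, add the bounds of Theorem~\ref{thm:decor} and Lemmas~\ref{lem:rough} and~\ref{lem:regular} at each level. The term $L^3$ is absorbed by $L^qM^{1-\mu}$. The sum over the levels above $\epsilon/2$ is geometric, and \eqref{eq:count} follows.

Let $n\ge n_0:=L^{(q+1)/\mu}$, and choose $\epsilon$ so that $M=c_1nS_L$ for a small constant $c_1$. Fewer than $n$ rounds have $\tau_j>\epsilon$. This follows from \eqref{eq:count} if $\epsilon\le1$, and from $\tau_j\le1$ otherwise. Thus the $n$th largest $\tau_j$ is at most $C(nS_L)^{-a}$. Lemma~\ref{lem:basic}(a) now gives
\[
r_T\le2\min_{n\le N}\tau_n\le C(NS_L)^{-a}.
\]
For $a<1$, it also gives $R_T\le2Ln_0+CLS_L^{-a}N^{1-a}$. The second term dominates, because $N\ge L^\kappa$ implies $N^{1-a}\ge Ln_0$.
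\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Adding to $f$ a function that vanishes on $D_{N+1}$ does not change the first $N$ rounds. It suffices to find a hard objective of norm at most $1$. Its norm can then be raised to exactly $1$ by subtracting a multiple of a nonnegative bump that avoids $D_{N+1}$ and a maximizer. This changes neither regret.

Run the rule on $f=0$, and then add a bump in an unsampled cube of side $c|D_{N+1}|^{-1/d}$. This gives $r_T\ge cT^{-a}$, which proves the theorem when $a\le1/2$ or $L$ is bounded. From now on, $1/2<a<1$ and $L$ is large.

Fix pairwise disjoint closed dyadic cubes $I,G,F\subset\X$. Fix smooth functions $\chi_G,\chi_F$ with values in $[0,1]$ that equal $1$ on $G$ and $F$ respectively, and whose supports are disjoint and miss $I$. We use
\begin{equation}\label{eq:hard}
f=-\theta\chi_G-\Theta\chi_F .
\end{equation}
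Its maximum is $0$, attained on $I$. The deep region $F$ will keep $\tau_n$ large, and the bump will be hidden in $G$. Put
\[
\epsilon_0=N^{-a}L^{-1/2},\qquad\Theta=\eta L\epsilon_0,\qquad\theta=\xi\epsilon_0,\qquad\tau_*=L^{a/2}\epsilon_0 .
\]
We first choose the small constant $\eta$, then the small constant $\xi$, and then the lower threshold on $L$. For large $L$ we have $\|f\|\le CL\epsilon_0\le1/2$, and $\tau_*$ is as small as we wish.

\begin{lemma}\label{lem:traj}
For a suitable $\eta$, there is $c_0>0$, independent of $\xi\le1$, such that the following hold for large $L$.
\begin{enumerate}
\item[(a)] $\tau_n\ge c_0\epsilon_0$ for all $n\le N$.
\item[(b)] The rough rounds among the first $N$ contain at most $CN$ points in total.
\item[(c)] There is $n_1\le N$ such that $|D_{n_1}|\le CN\sqrt L$ and $\tau_n\le C\tau_*$ for all $n\ge n_1$. Every cube in $G$ or $I$ of side at least $C\tau_*^{1/\nu}$ meets $D_{n_1}$.
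\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Theorem~\ref{thm:upper}, $|F\cap D_{N+1}|\le N+R_T/\Theta\le CN/\eta$. So $F$ contains an unsampled cube of side $c(\eta/N)^{1/d}$. At its centre, the bump bound and Lemma~\ref{lem:basic}(c) give
\[
c\eta^a\sqrt L\,\epsilon_0\le12\tau_n+2\sqrt{\eta L\epsilon_0\tau_n}+2\eta\sqrt L\,\epsilon_0\qquad(n\le N).
\]
Since $a<1$, we can fix $\eta$ so that the last term is at most half the left side. This proves (a).

(b) The condition $N\ge L^\kappa$ implies $L^{q+1}(NL)^{1-\mu}\le N$. By (a), every level that occurs has $M\le C\epsilon_0^{-1/a}\le CNL$. Now sum Lemma~\ref{lem:rough} over these levels and multiply by $L$.

(c) Let $n_1$ be the first round with $\tau_{n_1}\le\tau_*$. We have $\tau_*^{-1/a}=NS_L/\sqrt L$, so \eqref{eq:count} gives $n_1-1\le CN/\sqrt L$. Hence $n_1\le N$ and $|D_{n_1}|\le CN\sqrt L$. Since $\Delta\le L\tau_*$ everywhere, Lemma~\ref{lem:basic}(c) gives
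\[
\sigma_n^2\le\sigma_{n_1}^2\le C\tau_*(\tau_*+\Delta)\qquad(n\ge n_1).
\]
Averaging over $X_n$ and using Lemma~\ref{lem:basic}(a), we get $\tau_n^2\le C\tau_*(\tau_*+2\tau_n)$. Thus $\tau_n\le C\tau_*$. On $G\cup I$ the display gives $\sigma_{n_1}\le C\tau_*$, and the bump bound yields the last statement.
\end{proof}

Partition $G$, up to its boundary, into half-open \emph{cells} of side $h\asymp\theta^{1/\nu}$. By \eqref{eq:bump}, we can choose $h$ so that each cell supports a bump of height $2\theta$ and norm at most $1/2$. A \emph{block} is a cube made of $Q^d$ cells. By Markov's inequality, we can fix $Q=Q(s,d)\ge2$ so that every polynomial $p$ of degree at most $2s$ satisfies, on every block $W$,
\begin{equation}\label{eq:markov}
|p(x)-p(y)|\le\frac{|x-y|}{100h}\sup_W|p|,\qquad x,y\in W .
\end{equation}
We say that round $n$ \emph{completes} $W$ if some but not all cells of $W$ meet $D_n$, and all of them meet $D_{n+1}$.

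\begin{lemma}\label{lem:complete}
For small $\xi$ and large $L$, a non-rough round $n\in[n_1,N]$ completes at most $C$ pairwise disjoint blocks.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:regular} gives $\|V_n\|\ge c\sqrt L\tau_n>0$. Put $w=m_n-V_n/\|V_n\|$, so that $\|w\|\le2$. By \eqref{eq:poly}, it suffices to prove $[w]_W\ge c$ for every block $W$ that this round completes. We do this by showing that the function
\[
\Lambda=w+\sigma_n^2/\tau_n+\theta
\]
separates the old points of $W$ from the new ones more sharply than a polynomial can.

\emph{Values at the data.} On $D_n$ we have $\Lambda=f+\theta$. So $\Lambda=0$ on $D_n\cap W$, and $\Lambda=\theta$ on $D_n\cap I$, which is nonempty by Lemma~\ref{lem:traj}(c). Take $\xi\le c_0$. Then $\theta\le\tau_n$, and Lemma~\ref{lem:basic}(c) gives $\sigma_n\le16\tau_n$ on $G\cup I$. The inequality $\sqrt{1+t}\ge1+t/2-t^2/2$, valid for $t\ge-1$, gives $\psi_n(\zeta)\ge\zeta/\tau_n-\zeta^2/(L\tau_n^3)$. Hence \eqref{eq:fine} implies
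\[
\Lambda(y)\le\Lambda(x)+C\tau_n/\sqrt L\qquad(x\in X_n\cap W,\ y\in G\cup I).
\]
The error term is at most $CL^{(a-1)/2}\epsilon_0$, which is at most $\theta/100$ for large $L$. With $\lambda=\max_{X_n\cap W}\Lambda$, we conclude that
\begin{equation}\label{eq:two}
\lambda\ge0.99\,\theta,\qquad\Lambda=0\text{ on }D_n\cap W,\qquad\lambda-\theta/100\le\Lambda\le\lambda\text{ on }X_n\cap W .
\end{equation}

\emph{Polynomial approximation.} Let $\ell=Qh$ and $t=\ell/\tau_n^{1/\nu}$. Then $\ell^\nu\le C\theta$ and $t\le C(\xi/c_0)^{1/\nu}\le1$ for small $\xi$. Apply \eqref{eq:mod} on a cube in $G$ of side $\ell/\sqrt t$ that contains $W$. Since $W$ meets $D_n$, we get
\[
\sup_W\sigma_n\le C\tau_n(t^{\nu/2}+t^{1/2}).
\]
By \eqref{eq:vec}, the function $\sigma_n^2/\tau_n$ therefore differs on $W$ from the polynomial $\|\Phi\|^2/\tau_n$ by at most
\[
C\ell^\nu\big(\sup_W\sigma_n+\ell^\nu\big)/\tau_n\le C\theta(t^{\nu/2}+t^{1/2}).
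\]
Fix $\xi$ so that this is at most $\theta/100$.

Suppose that $[w]_W$ is below a small enough constant. Then \eqref{eq:poly} gives a polynomial $p$ of degree at most $2s$ with $\sup_W|\Lambda-p|\le\theta/50$. By \eqref{eq:two}, every cell of $W$ contains a point where $|p|\le2\lambda$. So \eqref{eq:markov} gives $\sup_W|p|\le3\lambda$. All cells of $W$ are occupied, and both old and new points occur. Hence there are $x\in X_n\cap W$ and $y\in D_n\cap W$ with $|x-y|\le2h$. Now \eqref{eq:markov} gives $|p(x)-p(y)|\le0.06\lambda$, while \eqref{eq:two} gives $p(x)-p(y)\ge\lambda-0.05\theta\ge0.9\lambda$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that every cell meets $D_{N+1}$. Choose disjoint cubes in $G$, each a union of cells, whose sides have order $\tau_*^{1/\nu}$ and are large enough for Lemma~\ref{lem:traj}(c). We can choose at least $c\tau_*^{-1/a}=cNL^{(1-a)/(2a)}$ of them. Each meets $D_{n_1}$ and contains at least $c\sqrt L$ cells.

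Since $|D_{n_1}|\le CN\sqrt L$, at most $CN$ of these cubes have all their cells occupied by $D_{n_1}$. By Lemma~\ref{lem:traj}(b), at most $CN$ of them contain a point from a rough round. Every other cube has, at time $n_1$, an occupied cell next to an empty one. A block inside the cube that contains both cells is completed by a non-rough round in $[n_1,N]$. By Lemma~\ref{lem:complete}, there are at most $CN$ such cubes as well. Hence $L^{(1-a)/(2a)}\le C$, which is false for large $L$.

So some cell is never sampled. Add to $f$ a bump of height $2\theta$ in that cell. The new objective has norm at most $1$ and maximum $\theta$, and all its observed values are at most $0$. Thus $r_T\ge\theta=\xi(NS_L)^{-a}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:warm}}

\begin{proof}[Proof of part (i)]
As in Appendix~\ref{app:lower}, we may assume that $L$ is large, and an objective of norm at most $1$ suffices. We choose constants in the order $\eta$ (small), $K$ (large), $\xi$ (small). Take dyadic lengths $\ell_0\asymp(KN)^{-1/d}$ and $\ell\asymp(\xi/\sqrt L)^{1/\nu}\ell_0$. Partition $F$ into cubes of side $\ell_0$, and the rest of $\X$ into cubes of side $\ell$. Let $D_1$ consist of an equispaced grid of $(\lceil s\rceil+1)^d$ points in each cube. It has $O(NS_L)$ points.

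Such a grid determines polynomials of degree less than $s$. So \eqref{eq:poly} gives, on each of these cubes $W$ with side $r$,
\begin{equation}\label{eq:zeros}
\sup_W|u|\le Cr^\nu[u]_W\qquad(u\in\Z_1).
\end{equation}
In particular $\sigma_n\le Cr^\nu$ on $W$. Use \eqref{eq:hard} with $\Theta=\eta\sqrt L\ell_0^\nu$ and $\theta=\eta\ell^\nu$. As $L\le N^{2a}$, we have $\|f\|\le C\eta\le1/2$.

If a batch has $J$ points in $F$, then Lemma~\ref{lem:basic}(a) gives $J\Theta\le2L\tau_n\le C\sqrt L\ell_0^\nu\sqrt{J+1}$. Thus $J\le C/\eta^2$. For large $K$, the interior of some cube of $F$ receives no batch point in $N$ rounds, so it contains a point where $\sigma_n\ge c\ell_0^\nu$ for all $n\le N$. For small $\eta$, Lemma~\ref{lem:basic}(c) at that point gives
\[
\tau_n\ge c\ell_0^\nu/\sqrt L\ge c\ell^\nu/\xi\qquad(n\le N).
\]

Suppose that $x_1,\dots,x_J\in X_n$ lie in the interiors of distinct cubes of $G$. By \eqref{eq:zeros} and \eqref{eq:poly}, the vector $v=\sum_i\phi_n(x_i)$ has norm at most $C\sqrt J\ell^\nu$. Replace these $J$ points by copies of a point of $D_1\cap I$. In $L\alpha_n$, the mean term increases by at least $J\theta-\|v\|$. The trace term decreases by at most $2\sum_i\sigma_n^2(x_i)/\tau_n\le C\xi J\ell^\nu$. The penalty increases by at most $\|v\|$. Optimality of $X_n$ gives $\eta J\le C\xi J+C\sqrt J$. For small $\xi$, it follows that $J\le C/\eta^2$.

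Thus the batches enter the interiors of $O(N)$ cubes of $G$, out of at least $cNL^{1/(2a)}$. For large $L$, one of them is never entered. Add a bump of height $2\theta$ and norm at most $C\eta\le1/2$ between its grid points. This gives $r_T\ge\theta\ge cN^{-a}L^{-1/2}$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $M=KN^3$ for a large integer $K$. Let $D_1$ contain $0$ and $1$ and cut $[0,1]$ into $M$ open gaps, where gap $j$ has length $\ell_j$ proportional to $2M-j$. For this kernel, points separated by an observation have zero posterior covariance. Between consecutive observations $b<b'$,
\[
\cov_n(x,y)=\frac{2\sinh(x-b)\sinh(b'-y)}{\sinh(b'-b)}\ge0\qquad(b\le x\le y\le b').
\]
So the largest variance in an unsampled gap $j$ is $v_j=\tanh(\ell_j/2)$, attained at its midpoint $y_j$. We have $v_j\asymp1/M$, $v_1\le2v_M$, and $v_i-v_j\ge c(j-i)/M^2$ for $i<j$.

Run the rule on $f=0$. We claim that some gap remains unsampled after $N$ rounds. This is clear for $L<8$, so let $L\ge8$. Let $j_0$ be the largest index of a gap sampled before round $n$, with $j_0=0$ if there is none. Suppose that $x\in X_n$ lies in gap $j_0+J$, where $J\ge2$.

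Comparison with the constant batch at $y_M$ gives $2\tau_n\ge\sqrt{v_M}$. All covariances are nonnegative, so $\|V_n\|^2\ge L\tau_n^2\ge v_1$. For $j_0<i\le j_0+J/2$, apply \eqref{eq:fine} with $y=y_i$. Here $\zeta\ge cJ/M^2$, $U(x)\ge0$ and $U(y_i)=V_n(y_i)$. Also $\psi_n(\zeta)\ge\zeta/\sqrt{v_1}$, because no variance exceeds $v_1$. Therefore
\[
\frac{V_n(y_i)}{\|V_n\|}\ge\frac{\zeta}{2\sqrt{v_1}}\ge cJM^{-3/2}.
\]
The vectors $\phi_n(y_i)$ are orthogonal and have squared norm at most $v_1$. Bessel's inequality gives $cJ^3M^{-3}\le v_1$, and so $J\le CM^{2/3}$. After $N$ rounds the largest sampled index is thus at most $CNM^{2/3}$, which is less than $M$ for large $K$. This proves the claim.

If gap $j$ is unsampled, then $\phi_1(y_j)/\sqrt{v_j}$ has norm $1$ and vanishes on $D_{N+1}$. On this objective the run is the same, and $r_T\ge\sqrt{v_j}\ge cN^{-3/2}$.
\end{proof}

\end{document}
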